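# Which Learning Rates Does Euler's Heavy Ball Learn? Factor Analysis, Heywood Cases and a Regret Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Euler's heavy ball (SEHB) sets the learning rate of each coordinate through a decreasing energy variable. We ask which rates it selects when a sharpening loss, or a rising base learning rate, keeps pushing it against its stability limit. On quadratics with vanishing gradient noise, we prove that the effective rates converge to the stable diagonal matrix of largest trace. This holds in every dimension and for every momentum in $[0,1)$. The limit solves a classical problem of psychometrics, the minimum trace factor analysis of the inverse Hessian. Its solution can have zero entries, known as Heywood cases. For almost every Hessian, these decide whether the method can fail. Without them, the regret is bounded at every polynomial speed of sharpening. With them, it is bounded at low speeds and at least linear at high speeds. For the Hessian of the extended Rosenbrock function, the transition occurs at growth $t^{1/3}$.

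## 1 Introduction

Adaptive methods choose a separate learning rate for each coordinate. Adam and RMSprop do so by averaging squared gradients. AEGD (Liu & Tian, 2020) uses instead an energy that can only decrease. SEHB (Anonymous, n.d.) combines this rule with heavy ball momentum, and the same iteration is studied as AEGDM by Liu & Tian (2022). The SEHB paper leaves open why this kind of adjustment works.

Existing analyses do not say which rates the rule produces. The regret bounds for SEHB and AEGDM contain the reciprocals of the final energies. Liu & Tian (2020; 2022) give sufficient conditions for the energies to stay positive. Feng & Liu (2025) show that the effective step of a generalized AEGD settles in a range where the loss decreases. None of these results identifies how the rates are divided among the coordinates.

More is known about Adam and RMSprop. Curvature tends to rise during training until the optimizer reaches its stability limit (Cohen et al., 2021; 2022), and Fong & Yang (2026) and Loh et al. (2026) analyze the resulting oscillations. The work closest to ours is Cohen et al. (2025). From an informally derived averaged flow, they find that the stationary preconditioner of RMSprop solves a convex program. When the mean gradient vanishes, the program minimizes $\sum_i 1/h_i$ over all stable rate vectors $h$. We owe to that work the idea of reading the covariance of the oscillations as a dual variable.

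In this paper we show that SEHB maximizes $\sum_i h_i$ over the stable set. The proof treats the discrete iteration over infinite time, with any number of eigenvalues at the stability limit. Unlike $\sum_i1/h_i$, this objective does not keep the rates away from zero, so SEHB may give up one coordinate to gain speed in the others. We determine which coordinates it gives up, how fast their rates decay, and when this destroys convergence.

## 2 Notation and Preliminaries

**Notation.** Products, quotients and inequalities of vectors are element-wise. We write $\|y\|_M^2=y^\top My$, and $y_I$ for the restriction of $y$ to an index set $I$. Throughout, $A\in\mathbb R^{d\times d}$ is positive definite, $\Sigma=A^{-1}$, $\gamma\in[0,1)$ and $\Lambda=2(1+\gamma)$.

**Stable rates.** Heavy ball with momentum $\gamma$ and a fixed positive diagonal matrix of rates $H$ converges on $\frac12\theta^\top A\theta$ from every start exactly when $H\prec\Lambda\Sigma$.

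**Minimum trace factor analysis.** Consider
$$\max\{\operatorname{tr}D:\ D\text{ diagonal},\ 0\preceq D\preceq\Sigma\}.\tag{1}$$
This is constrained minimum trace factor analysis of $\Sigma$ (ten Berge et al., 1981; Shapiro, 1982). It is strictly feasible, so there is a dual optimum $X\succeq0$ with all $X_{ii}\ge1$. Every solution $D^*$ satisfies
$$(\Sigma-D^*)X=0,\qquad X_{jj}=1\ \text{ whenever }D^*_{jj}>0.\tag{2}$$
Two solutions obey $(D-D')X=0$, so $D^*$ is unique. Put $I=\{i:D^*_{ii}=0\}$ and let $J$ be its complement. We call $A$ a *Heywood case* if $I\neq\emptyset$.

We call $A$ *regular* if all $X\succeq0$ satisfying (2) have the same diagonal, written $X_{ii}=1+\mu_i$, and $\mu_i>0$ for $i\in I$. Note that $\mu_j=0$ on $J$. Every $A$ with $I=\emptyset$ is regular, and so is Lebesgue almost every $A$ (Appendix A.7).

## 3 Algorithm and Convergence Analysis

### 3.1 Algorithm

We use online losses that sharpen over time. For $t=t_0,t_0+1,\dots$, let
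$$f_t(\theta)=\tfrac12s_t\,\theta^\top A\theta,\qquad s_t=(t/t_0)^b,\qquad\eta_t=\eta\,(t/t_0)^a,\qquad\alpha=a+b,$$
where $b\ge0$ and $2a+b>0$. This includes sharpening at a constant learning rate ($a=0$) and warm-up on a fixed loss ($b=0$). A large $t_0$ makes the change gradual. Every $f_t$ is minimized at $0$, so the regret is $R(T)=\sum_{t=t_0}^Tf_t(\theta_t)$.

Fix $c>0$ and put $g_t=\sqrt{f_t(\theta_t)+c}$. SEHB starts from $\theta_{t_0}=\theta^\circ$, $v_{t_0}=0$ and $r_{t_0,i}=g_{t_0}$, and iterates
$$G_t=\frac{\nabla f_t(\theta_t)}{2g_t}+\frac{t^{-\beta}\xi_t}{\sqrt{2\eta_t}},\qquad r_{t+1}=\frac{r_t}{1+2\eta_tG_t^2},$$
$$v_{t+1}=\gamma v_t+G_t,\qquad\theta_{t+1}=\theta_t-2\eta_tr_{t+1}v_{t+1}.$$
The $\xi_t$ are i.i.d. with mean zero, $\|\xi_t\|\le1$ and a bounded density, and $\frac12<\beta<1$. This noise is too weak to exhaust the energy by itself. Some perturbation is needed, since a noiseless run from $0$ never moves.

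The *effective rates* are the coefficients of $A\theta_t$ in the update:
$$h_t=\eta_ts_tr_{t+1}/g_t,\qquad H_t=\operatorname{diag}(h_t).$$

**Assumption 1.** In the noiseless run from $\theta^\circ$ with $a=b=0$, the limit $r_\infty$ of the energy satisfies $0\prec\eta\operatorname{diag}(r_\infty)/\sqrt c\prec\Lambda\Sigma$.

This says that SEHB works on the initial loss. It holds whenever $\eta\|A\|<\Lambda$ and $\|\theta^\circ\|^2/c$ is small enough. Indeed, heavy ball then contracts in a fixed norm for all rates near $\eta$, so the rates change by only $O(\|\theta^\circ\|^2/c)$.

### 3.2 Convergence Analysis

"With high probability" means with probability at least $1-C/t_0$ for all sufficiently large $t_0$, the other parameters being fixed. The limits below are taken along a single run.

**Theorem 1.** *Under Assumption 1, with high probability,*
$$\lim_{t\to\infty}H_t=H^*:=2(1+\gamma)D^*.$$

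**Theorem 2.** *Let Assumption 1 hold and let $A$ be regular.*

*(a) If $\alpha\mu_i<1$ for all $i$, then with high probability*
$$\sup_TR(T)<\infty\qquad\text{and}\qquad h_{t,i}=t^{-\alpha\mu_i+o(1)}\ \text{ for every }i.$$

*(b) If $I\ne\emptyset$, $\alpha\mu_i>1$ for all $i\in I$, and $\beta<8/15$, then with high probability*
$$\liminf_{T\to\infty}R(T)/T>0.$$

**Corollary 1.** *Let Assumption 1 hold, let $A$ be regular and let $\beta<8/15$. The regret is bounded with high probability for every admissible $(a,b)$ if and only if $A$ is not a Heywood case. If $I\neq\emptyset$ and $\mu_i=\mu$ for all $i\in I$, the threshold between bounded and at least linear regret is $\alpha=1/\mu$.*

**Remark.** The limit does not depend on $\eta$, $c$, $a$, $b$ or $\theta^\circ$. The mechanism is as follows. Sharpening raises all rates at the same relative speed. At the stability limit the gradient oscillates, with a covariance $X$ supported on the kernel of $\Lambda\Sigma-H$, and the Euler rule lowers $\log h_i$ in proportion to $X_{ii}$. The surviving coordinates must therefore have equal $X_{ii}$, which is condition (2). A coordinate in $I$ loses energy to oscillations driven by the other coordinates, so lowering its own rate does not relieve it.

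## 4 Examples

### 4.1 Diagonal and two-dimensional Hessians

If $A$ is diagonal, then $H^*=\Lambda A^{-1}$. SEHB learns a multiple of Newton's preconditioner, and its regret is bounded for every $\alpha$. The failure in Theorem 2(b) is thus caused by the orientation of the Hessian and can be removed by a rotation.

Let $d=2$ and $A_{22}\le A_{11}$. If $|A_{12}|<A_{22}$, then
$$D^*=\operatorname{diag}(A_{22}-|A_{12}|,\ A_{11}-|A_{12}|)/\det A,$$
and there is no Heywood case. If $|A_{12}|>A_{22}$, then $X=yy^\top$ with $y=(A_{12}/A_{22},1)^\top$ certifies that
$$D^*=\operatorname{diag}(0,1/A_{22}),\qquad\mu_1=A_{12}^2/A_{22}^2-1.$$
The kernel of $\Sigma-D^*$ is a line, so $A$ is regular.

### 4.2 The extended Rosenbrock Hessian

The first test problem of the SEHB paper is the extended Rosenbrock function, whose standard form is $\sum_k[100(\theta_{2k}-\theta_{2k-1}^2)^2+(1-\theta_{2k-1})^2]$. Its Hessian at the minimizer is block diagonal with blocks
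$$\begin{pmatrix}802&-400\\-400&200\end{pmatrix}.$$
This is a regular Heywood case, with $\mu_i=3$ in every odd coordinate. On this quadratic the even rates tend to $(1+\gamma)/100$. For $\alpha<1/3$, the odd rates decay as $t^{-3\alpha+o(1)}$ and the regret is bounded. For $\alpha>1/3$ and $\beta<8/15$, the regret is at least linear, whatever the momentum.

## 5 Conclusion

Under sustained sharpening or warm-up, the Euler rule finds the largest stable total learning rate. For almost every Hessian, it can fail at some speed of sharpening exactly when that optimum assigns zero to a coordinate.

Our results concern quadratics with vanishing noise. We have not determined the regret for $\alpha$ between $1/\max_I\mu_i$ and $1/\min_I\mu_i$, endpoints included. We expect that the restriction $\beta<8/15$ in Theorem 2(b) can be relaxed.

## References

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Manuscript, n.d.

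O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

L. Feng and H. Liu. A generalized energy-based adaptive gradient method for optimization. arXiv:2512.13537, 2025.

Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

H. Liu and X. Tian. AEGD: Adaptive gradient descent with energy. arXiv:2010.05109, 2020.

H. Liu and X. Tian. An adaptive gradient method with energy and momentum. *Ann. Appl. Math.*, 38:183–222, 2022.

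K. Loh, J. D. Mireles James, Z. Xu, and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

A. Shapiro. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika*, 1982.

J. ten Berge, T. Snijders, and F. Zegers. Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis. *Psychometrika*, 1981.

# Appendix

## A Convergence Proof

Constants $C$ may depend on every parameter except $t_0$, which is assumed large. A *block* is a time interval $[n,2n]$ with $n=2^kt_0$. In A.2 and A.6 we express an unstable variable through future noise, a device from the theory of unstable equilibria in stochastic approximation (Brandière & Duflo, 1996; see also Pemantle, 1990). The potential in A.4 is the relative entropy familiar from multiplicative weights.

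### A.1 Rescaling and basic estimates

Put $\kappa_t=\eta_ts_t/g_t$, $m_t=\kappa_t/\sqrt{2\eta_t}$, $q_t=m_{t+1}/m_t$, and
$$x_t=m_t\theta_t,\qquad z_t=\sqrt{2\eta_t}\,G_t,\qquad w_t=\sqrt{2\eta_t}\,v_{t+1},\qquad\nu_t=t^{-\beta}\xi_t.$$
With $\tilde\gamma_t=\gamma\sqrt{\eta_t/\eta_{t-1}}=\gamma+O(1/t)$, the algorithm becomes
$$z_t=Ax_t+\nu_t,\quad w_t=\tilde\gamma_tw_{t-1}+z_t,\quad x_{t+1}=q_t(x_t-H_tw_t),\quad h_{t+1}=\frac{\kappa_{t+1}}{\kappa_t}\frac{h_t}{1+z_{t+1}^2}.\tag{3}$$
Also,
$$f_t(\theta)=g_t^2\,\|m_t\theta\|_A^2/(\eta_ts_t),\qquad\eta_ts_t\ge\eta.\tag{4}$$
Write $\|\cdot\|_t=\|\cdot\|_{H_t}$, $\lambda_t=\lambda_{\max}(H_tA)$ and
$$E_t=\|z_t\|_t^2+\|w_t\|_t^2+1/t.$$

In the run of Assumption 1, $r_\infty>0$ forces $\sum\|G_t\|^2<\infty$, so $\theta_t,v_t\to0$. Any fixed number of steps of our run converges to that run as $t_0\to\infty$, uniformly in the noise. Since $r_t$ decreases and $g_t\ge\sqrt c$, we obtain two facts for large $t_0$.

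- **(S1)** There are constants $N_0,c_0>0$ such that $\lambda_t<\Lambda$ for $t_0+N_0\le t\le(1+c_0)t_0$.
- **(S2)** Given $\varepsilon>0$, for large fixed $N$ the time $t_1=t_0+N$ satisfies $\|x_{t_1}\|^2+E_{t_1}\le\varepsilon$ and $h_{t_1}\ge1/C$, with $C$ independent of $\varepsilon$.

Let $\tau$ be the first time that $\lambda_t>\Lambda+1+2^\alpha\eta\|A\|g_{t_0}/\sqrt c$. Then $\tau>2t_0$.

**Lemma 1.** *The following hold for indices up to $\tau$.*

*(i) $\log(\kappa_{t+1}/\kappa_t)=\epsilon_t-\phi_t$, where $a+b/2\le\epsilon_t/\log(1+1/t)\le\alpha$ and $\sum_t|\phi_t|\le C$.*

*(ii) For $u\le t\le4u$, the ratios $\kappa_t/\kappa_u$ and $m_t/m_u$ lie in $[1/C,C]$, and*
$$h_t\le Ch_u,\qquad\sum_{l=u+1}^th_{l,i}z_{l,i}^2\le Ch_{u,i},\qquad\sum_{l=u}^tE_l\le C.$$

*(iii) $|\phi_t|+|q_t-1|\le CE_t$ and $\|H_{t+1}-H_t\|\le C(E_t+E_{t+1})$.*

*Proof.* Put $\tilde g_t^2=c+f_t(\theta_{t+1})$ and $\phi_t=\log(\tilde g_t/g_t)$. The bounds on $\epsilon_t$ follow from $1\le g_{t+1}/\tilde g_t\le(1+1/t)^{b/2}$. By (4),
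$$e^{2\phi_t}-1=\big(\|H_tw_t\|_A^2-2(z_t-\nu_t)^\top H_tw_t\big)/(\eta_ts_t).\tag{5}$$
For $t<\tau$ the matrix $H_t$ is bounded, so
$$|\phi_t|\le|\tilde g_t-g_t|/\sqrt c\le C\sum_ir_{t+1,i}(z_{t,i}^2+w_{t,i}^2+\nu_{t,i}^2).$$
Here $r_{t+1}z_t^2=r_t-r_{t+1}$ telescopes. With $\bar\gamma=(1+\gamma)/2$, Cauchy–Schwarz and the monotonicity of $r$ give
$$r_{t+1}w_t^2\le C\sum_{k\ge0}\bar\gamma^kr_{t+1-k}z_{t-k}^2.$$
This proves (i), the bounds on the ratios, and $h_t\le Ch_u$. Multiplying by $\kappa_t$ gives $h_tz_t^2=\kappa_t(r_t-r_{t+1})$ and
$$h_tw_t^2\le C\sum_{k\ge0}(1+k)^\alpha\bar\gamma^kh_{t-k}z_{t-k}^2,\tag{6}$$
which prove the rest of (ii). Part (iii) follows from (3), (5) and the boundedness of $\phi_t$. ∎

A coordinate with a tiny rate may carry a large gradient. The next lemma removes that gradient by moving the origin. For a point $\bar\theta$, write $\hat x_t=m_t(\theta_t-\bar\theta)$.

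**Lemma 2.** *Let $n\ge t_0$, $\sqrt n\le L\le n$ and $n+L\le\tau$. For at least half of the times $u\in[n,n+L)$ there is $\bar\theta$ such that, for $u\le t\le\min(u+3L,\tau)$,*
$$\|\hat x_u\|^2+E_u\le CL^{-1/2},\qquad\|m_tA\bar\theta\|_t^2\le CL^{-3/2},\qquad g_t^2\ge(1-CL^{-1/4})g_u^2.$$

*Proof.* Let $K(u)=\{i:h_{u,i}<L^{-1/2}\}$. For each $i$, discard the first time in the interval at which $i\in K(u)$. By Lemma 1(ii), the later values of $h_{u,i}z_{u,i}^2$ in the interval sum to at most $CL^{-1/2}$. By Markov's inequality, at least half of the times satisfy
$$E_u\le C/L,\qquad\sum_{i\in K(u)}h_{u,i}z_{u,i}^2\le CL^{-3/2}.$$
Since $\|\nu_u\|^2\le1/L$, we may replace $z_u$ by $Ax_u$ in these bounds. Let $A\bar\theta$ equal $A\theta_u$ on $K(u)$ and zero elsewhere. The first two claims follow.

For the third, put $\Delta=m_u(\theta_t-\theta_u)=-\sum_{l=u}^{t-1}(m_u/m_l)H_lw_l$. Then
$$|m_u\bar\theta^\top A\Delta|\le CL^{-3/4}\sum_l\sqrt{E_l}\le CL^{-1/4},\qquad2\hat x_u^\top A\Delta+\|\Delta\|_A^2\ge-\|\hat x_u\|_A^2.$$
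By (4), $f_t(\theta_t)\ge f_u(\theta_t)\ge f_u(\theta_u)-Cg_u^2L^{-1/4}$. ∎

### A.2 The rates stay almost stable

**Lemma 3.** *On an event $\Omega$ of probability at least $1-C/t_0$, we have $\tau=\infty$ and $\lambda_t\le\Lambda+Ct^{-\rho}$ for all $t\ge t_0+N_0$, where $\rho=(1-\beta)/7$.*

*Proof.* For $u\ge t_0$ put $\ell=\lceil u^{2\rho}\rceil$ and $\delta=u^{-1+4\rho}$. Call $u$ *quiet* if $u+\ell\le\tau$ and $\sum_{t=u}^{u+\ell}E_t\le\delta$. Call it *bad* if it is quiet and $\lambda_u\ge\Lambda+u^{-\rho}$. We show that $u$ is bad with probability at most $Cu^{-2}$.

Condition on the run through time $u$, and suppose $u\le\tau$ and $\lambda_u\ge\Lambda+u^{-\rho}$. Take a unit vector $y$ with $y^\top AH_u=\lambda_uy^\top$. Then $|y^\top y'|\le C\|y'\|_u$ for every $y'$. The equation $\zeta^2-(1+\gamma-\lambda_u)\zeta+\gamma=0$ has a root $\zeta\le-1-u^{-\rho}$. For $t>u$ define
$$U_t=y^\top Ax_t+\gamma(1-1/\zeta)\,y^\top w_{t-1}.$$
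This variable is determined by the noise before time $t$.

Suppose $u$ is quiet. On $[u,u+\ell]$, (3) gives $\|Ax_t\|_u+\|w_t\|_u\le C\sqrt{\ell\delta}$. Lemma 1 gives $|h_{t,i}-h_{u,i}|\le C\min(\delta,h_{u,i})$, so $\|(H_t-H_u)w_t\|\le C\sqrt\ell\,\delta$. Hence $|U_t|\le C$, and substitution in (3) yields
$$U_{t+1}=\zeta U_t+(\zeta-1)y^\top\nu_t+O(u^{-1+5\rho}).$$
Choose $\lceil2/\rho\rceil$ disjoint intervals $[t,t+k)$ inside $(u,u+\ell)$, with $k\ge\ell/C$. Since $|\zeta|^{-k}\le e^{-u^\rho/C}$, each of them satisfies
$$\Big|U_t+(\zeta-1)\sum_{j<k}\zeta^{-j-1}y^\top\nu_{t+j}\Big|\le Cu^{-1+6\rho}.\tag{7}$$
The variable $y^\top\nu_t$ has density at most $Cu^{1-7\rho}$, and its coefficient has modulus at least one. So (7) has probability at most $Cu^{-\rho}$ given the noise before $t$, and it is decided by the end of its interval. All these events occur together with probability at most $Cu^{-2}$.

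Let $\Omega$ be the event that no time is bad. Take $(1+c_0)t_0\le t\le\tau$ and $L=\lceil t^{1-\rho}\rceil$. By Lemma 1(ii), only $O(t^{1-2\rho})$ times in $[t-2L,t-L)$ are not quiet. So one of the times $u$ supplied by Lemma 2 is quiet, and on $\Omega$ it has $\lambda_u<\Lambda+u^{-\rho}$. Moreover,
$$h_t\le(t/u)^\alpha(g_u/g_t)h_u\le(1+Ct^{-\rho})h_u.$$
Thus $\lambda_t\le\Lambda+Ct^{-\rho}$, which also excludes $t=\tau$. Earlier times are covered by (S1). ∎

From now on we work on $\Omega$.

### A.3 The motion alternates

Define
$$o_t=\tfrac12AH_tw_t,\qquad F_t=\|z_t-o_t\|_t^2+\|(1+\gamma)w_t-o_t\|_t^2.$$
The quantity $F_t$ vanishes on an exact period-two orbit of heavy ball. We have $\|o_t\|^2+F_t\le CE_t$, and
$$z_{t+1}=q_t(z_t-\nu_t-2o_t)+\nu_{t+1},\qquad\Lambda\Sigma o_t=(1+\gamma)H_tw_t.\tag{8}$$

**Lemma 4.** *There is $\rho'>0$ such that $E_t\le Ct^{-\rho}$ for $t\ge4t_0$, and $\sum_{t=n}^{2n}F_t\le Cn^{-\rho'}$ on blocks with $n\ge4t_0$. Given $\varepsilon>0$, the time $t_1$ in (S2) can be chosen so that, for large $t_0$,*
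$$\sup_{t\ge t_1}E_t+\sum_{t\ge t_1}\sqrt{E_tF_t}\le\varepsilon.\tag{9}$$

*Proof.* Let $t_0+N_0\le u\le u'\le4u$, and take any $\bar\theta$ for which
$$\delta:=\|\hat x_u\|^2+E_u+\sum_{t=u}^{u'}\|z_t-A\hat x_t\|_t^2\le1.$$
We claim that
$$\max_{u\le t\le u'}E_t+\sum_{t=u}^{u'}F_t\le C(\sqrt\delta+u^{-\rho}).\tag{10}$$

Set $\hat w_{u-1}=0$, $\hat w_t=\gamma\hat w_{t-1}+A\hat x_t$ and $e_t=w_t-\hat w_t$. Then $\|e_u\|_u^2\le C\delta$ and
$$e_t=\gamma e_{t-1}+(z_t-A\hat x_t)+(\tilde\gamma_t-\gamma)w_{t-1}.$$
Lemma 1(ii) therefore gives $\sum_{t=u}^{u'}\|e_t\|_t^2\le C\delta$. With $B_t=AH_t$, equation (3) gives
$$\hat w_{t+1}=(1+\gamma-B_t)\hat w_t-\gamma\hat w_{t-1}-q_tB_te_t+O\big(E_t(\|\hat w_t\|+\|\hat w_{t-1}\|)\big).$$

Consider the scalar form
$$Q_\lambda(y,y')=2y^2-2(1+\gamma-\lambda)yy'+(1+\gamma^2)y'^2.$$
Since $(1+\gamma)^2<2(1+\gamma^2)$, it is uniformly positive definite for $\lambda$ in a neighborhood of $[0,\Lambda]$. Expanding gives
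$$Q_\lambda(y,y')-Q_\lambda\big((1+\gamma-\lambda)y-\gamma y',\,y\big)=\tfrac{1-\gamma}2\big[\lambda(y+y')^2+(\Lambda-\lambda)(y-y')^2\big].$$
The matrix $B_t$ is self-adjoint for the inner product given by $\Sigma$, and $\Sigma B_t=H_t$. Let $Q_t$ be the sum of these forms over an orthonormal eigenbasis of $B_t$, evaluated at $(\hat w_t,\hat w_{t-1})$. By Lemma 3, each eigenvalue satisfies $\Lambda-\lambda\ge(\Lambda-\lambda)^2/C-Cu^{-\rho}\lambda$. Put
$$\omega_t=\|\hat w_t\|_t+\|\hat w_{t-1}\|_t,\qquad Z_t=\|\hat w_t+\hat w_{t-1}\|_t^2+\|(\Lambda-B_t)(\hat w_t-\hat w_{t-1})\|^2.$$
Replacing $B_t$ by $B_{t+1}$ changes the form by a factor $1+O(E_t+E_{t+1})$. Consequently,
$$Q_{t+1}\le\big(1+C(E_t+E_{t+1})\big)Q_t-Z_t/C+Cu^{-\rho}\omega_t^2+C\|e_t\|_t(\|e_t\|_t+\omega_t).$$
We have $Q_u\le C\delta$ and $\sum(E_t+\omega_t^2)\le C$. Gronwall's inequality gives $\max Q_t+\sum Z_t\le C(\sqrt\delta+u^{-\rho})$.

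Now $E_t\le C(Q_t+\delta)$. In the norm $\|\cdot\|_t$, each of $z_t$, $(1+\gamma)w_t$ and $o_t$ lies within $C(\sqrt{Z_t}+\|e_t\|_t+\|z_t-A\hat x_t\|_t)$ of $\frac{1+\gamma}2(\hat w_t-\hat w_{t-1})$. This proves (10).

We apply (10) three times, using $z_t-A\hat x_t=m_tA\bar\theta+\nu_t$.

1. For $t\ge4t_0$, take $u'=t$ and choose $u\in[t-L,t)$ by Lemma 2, with $L=\lceil\sqrt t\rceil$. Then $\delta\le Ct^{-1/4}$, so $E_t\le Ct^{-\rho}$.
2. For a block with $n\ge4t_0$, take $u'=2n$ and choose $u\in[n/2,n)$ by Lemma 2. Then $\delta\le C(n^{-1/2}+n^{1-2\beta})$, which gives the block estimate.
3. Take $u=t_1$, $u'=4t_0$ and $\bar\theta=0$. By (S2), $\delta$ can be made arbitrarily small.

Cauchy–Schwarz on each block now gives (9). ∎

### A.4 Proof of Theorem 1

Write $H^*=\operatorname{diag}(h^*)$ and define
$$V_t=\operatorname{tr}(H_t-H^*)-\sum_{j\in J}h_j^*\log(h_{t,j}/h_j^*)\ge0.$$
Suppose $t\ge t_1$ and $V_t\le\bar V$. Then $h_{t,J}$ is bounded below in terms of $\bar V$. If $\varepsilon$ in (9) is small, Lemma 1(iii) shows that $h_{t+1,J}$ is too. At time $t+1$, the inequality $H^*\preceq\Lambda\Sigma$ and (8) give
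$$\|o\|_{H^*}^2\le\Lambda o^\top\Sigma o=(1+\gamma)w^\top Ho\le\|z\|_H^2+C\sqrt{EF}.$$
Since $H^*\preceq C_{\bar V}H$, it follows that $\|z\|_{H^*}^2-\|z\|_H^2\le C_{\bar V}\sqrt{EF}$.

By (3) and $\log(1+z^2)\le z^2$,
$$V_{t+1}-V_t\le\epsilon_t\operatorname{tr}(H_t-H^*)+C(|\phi_t|+t^{-2})+\|z_{t+1}\|_{H^*}^2-\|z_{t+1}\|_{t+1}^2.$$
The matrix $H_t/\lambda_t$ is feasible in (1), so $\operatorname{tr}(H_t-H^*)\le Ct^{-\rho}$. Hence
$$V_{t+1}-V_t\le-\epsilon_t|\operatorname{tr}(H_t-H^*)|+C(|\phi_t|+t^{-1-\rho})+C_{\bar V}\sqrt{E_{t+1}F_{t+1}}.\tag{11}$$
Both $V_{t_1}$ and the sum of the middle terms are bounded independently of $\varepsilon$. Choose $\bar V$ to exceed their total bound by one, and then choose $\varepsilon\le1/C_{\bar V}$ small. By induction, $V_t\le\bar V$ and (11) hold for all $t\ge t_1$. Summing gives
$$\sum_{t\ge t_1}|V_{t+1}-V_t|+\sum_{t\ge t_1}|\operatorname{tr}(H_t-H^*)|/t\le C.\tag{12}$$

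By Lemma 3, compactness and the uniqueness of $D^*$, the value $V_t$ is small whenever $t$ is large and $|\operatorname{tr}(H_t-H^*)|$ is small. By (12), all but boundedly many blocks contain such a time and carry little variation of $V$. Thus, for every $\delta>0$,
$$\|H_t-H^*\|\le\delta\ \text{ throughout all but }C_\delta\text{ blocks},\tag{13}$$
where $C_\delta$ does not depend on $t_0$. This proves Theorem 1. ∎

### A.5 Proof of Theorem 2(a)

**Lemma 5.** *Let $A$ be regular and $\delta>0$. All but $C_\delta$ blocks $[n,2n]$ satisfy, for all $i$ and all $n'\in[n,2n]$,*
$$\Big|\sum_{t=n+1}^{n'}o_{t,i}^2-(1+\mu_i)\log(\kappa_{n'}/\kappa_n)\Big|\le\delta.$$

*Proof.* By (13) and Lemma 4, it suffices to consider any sequence of blocks, possibly from different runs, along which $\max\|H_t-H^*\|$, $\max E_t$ and $\sum F_t$ tend to zero. Let $(Y,k)$ be a limit point of the bounded pairs $(\sum o_to_t^\top,\ \log(\kappa_{n'}/\kappa_n))$.

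The second identity in (8) gives $(\Lambda\Sigma-H^*)Y=0$. For $j\in J$, (3) gives
$$\sum o_{t,j}^2=\sum\log(1+z_{t,j}^2)+o(1)=\log(\kappa_{n'}/\kappa_n)+o(1),$$
so $Y_{jj}=k\ge0$. If $X\succeq0$ satisfies (2), then so does $(X+Y)/(1+k)$. Regularity forces $Y_{ii}=k(1+\mu_i)$. ∎

We must show that $z_t$ is close to $o_t$ even where the rates are small. Put
$$p_t=x_t-\frac{H_t(w_t-z_t/2)}{1-\gamma},\qquad P_t=\|p_t\|_{H_t^{-1}}^2,\qquad\bar z_t=\frac{z_t+z_{t+1}}2,$$
and let $F_t'=F_t+E_t^2+t^{-2\beta}$ and $\chi_t=\|p_t\|^2+E_t$.

Suppose $P_t\le\delta_0\le1$. Then $\|p_t\|^2\le C\delta_0$ and $\|x_t\|^2+\|z_{t+1}\|^2\le C\chi_t$. By (8) and the definition of $F_t$,
$$Ap_t=z_t-o_t+O(\sqrt{F_t'}),\qquad\bar z_t=z_t-o_t+O(\sqrt{F_t'}).\tag{14}$$
Therefore $p_t'=p_t-H_t\bar z_t/(1-\gamma)$ satisfies
$$\|p_t'\|_{H_t^{-1}}^2\le P_t-\|p_t\|^2/C+CF_t'.$$
Substituting (3) gives the identity
$$(1-\gamma)(p_{t+1}-q_tp_t')=(q_tH_t-H_{t+1})(\gamma w_t+z_{t+1}/2)-(\tilde\gamma_{t+1}-\gamma)H_{t+1}w_t.$$
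Both $h_{t+1}/h_t$ and its reciprocal are $1+O(\chi_t)$, so the right side has $H_t^{-1}$-norm $O(\chi_t^{3/2})$. Thus $P_{t+1}\le(1+C\chi_t)\|p_t'\|_{H_t^{-1}}^2+C\chi_t^2$. For a small constant $\delta_0$ we conclude that
$$P_t\le\delta_0\quad\Longrightarrow\quad P_{t+1}\le(1+CE_t)P_t-\|p_t\|^2/C+CF_t'.\tag{15}$$

Fix $\delta>0$ with $\alpha\mu_i+2\delta\le1$ for all $i$. Then take $\varepsilon$ small, and finally $t_0$ large. By (S2), $P_{t_1}\le C_1\varepsilon$. We show by induction that the $k$-th block contains a time $u_k\ge t_1$ with $P_{u_k}\le C_1\varepsilon$, starting from $u_0=t_1$.

Given $u_k$, inequalities (9) and (15) yield $\max P_t+\sum\|p_t\|^2\le C\varepsilon\le\delta_0$ from $u_k$ to the end of block $k+1$. On this interval (14) gives
$$\sum_t|\log(1+z_{t,i}^2)-o_{t,i}^2|\le C\sqrt\varepsilon.$$
Insert this and Lemma 5 in the recursion for $h$, for all blocks treated so far. Each exceptional block changes $\log h_{t,i}$ by $O(1)$, and $\log(\kappa_t/\kappa_{t_1})\le\alpha\log(t/t_0)+C$. Hence, through block $k+1$,
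$$h_{t,i}\ge C^{-1}(t/t_0)^{-\alpha\mu_i-\delta}.$$
Averaging $P_t\le\|p_t\|^2/\min_ih_{t,i}$ over that block gives a time $u_{k+1}$ with $P_{u_{k+1}}\le Ct_0^{-1}2^{-k\delta}$. This closes the induction.

Both $P_{u_k}$ and the block sums of $F'_t$ tend to zero. By (15), so do the block sums of $\|p_t\|^2$, and hence those of $|\log(1+z_{t,i}^2)-o_{t,i}^2|$. Also $x_t\to0$, and the block sums of $\|x_t\|^2$ are bounded. By (4), $g_t\to\sqrt c$ and $\sum_tf_t(\theta_t)<\infty$. Finally, $\log\kappa_t=\alpha\log t+O(1)$, so Lemma 5 gives $h_{t,i}=t^{-\alpha\mu_i+o(1)}$. ∎

### A.6 Proof of Theorem 2(b)

By the proof of Lemma 1, $\log g_t$ is a nondecreasing sequence plus a convergent one. So $g_t$ has a limit in $[\sqrt c,\infty]$, and a limit above $\sqrt c$ gives at least linear regret. It suffices to show that $\mathcal E=\Omega\cap\{g_t\to\sqrt c\}$ has probability zero.

Fix $t_0$. Implied constants may now depend on the run. On $\mathcal E$ we have $\theta_t\to0$, while $\kappa_t/t^\alpha$ and $m_t/t^{a/2+b}$ have positive limits. Note that $a/2+b>0$.

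**Step 1: the rates in $I$ are summable.** For fixed $\sigma\in(0,1)$ and large $t$,
$$\tfrac12\log(1+z_{t,i}^2)+\tfrac12\log(1+z_{t+1,i}^2)\ge(1-\sigma)o_{t,i}^2-C_\sigma(E_t^2+t^{-2\beta}).$$
If $z_{t,i}^2$ or $z_{t+1,i}^2$ exceeds $\sigma$, this holds because $o_t\to0$. Otherwise the left side is at least $(1-\sigma/2)(z_{t,i}-z_{t+1,i})^2/4$, and (8) applies.

Lemma 5 now gives $h_{2n,i}\le2^{-\alpha\mu_i+o(1)}h_{n,i}$ along the blocks. Fix $0<\delta<2\beta-1$ with $1+\delta<\min_I\mu_i\alpha$. Then $h_{t,I}=O(t^{-1-\delta})$. Since $\theta_t\to0$,
$$x_{t,i}=\sum_{l\ge t}(m_t/m_l)h_{l,i}w_{l,i}.$$
For $i\in I$, Lemma 1(ii) and (6) bound the block sums of $h_{l,i}w_{l,i}^2$ by $O(n^{-1-\delta})$. Cauchy–Schwarz gives $x_{t,I}=O(t^{-1/2-\delta})$.

Let $\pi(y)=y_I-A_{IJ}A_{JJ}^{-1}y_J$. Then $\pi(Ay)=Sy_I$, where $S=A_{II}-A_{IJ}A_{JJ}^{-1}A_{JI}$. The sequences
$$\pi(z_t)=Sx_{t,I}+\pi(\nu_t),\qquad\pi(o_t)=\tfrac12S(H_tw_t)_I$$
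are square summable and $O(t^{-1/2})$. Since $h_{t,J}$ is bounded below, Lemma 4 yields
$$\|z_t\|^2=O(E_t),\qquad\sum_t\|z_t-o_t\|^2<\infty,\qquad\|x_t\|+\|w_t\|=O(t^{-\rho/2}).$$
By Lemma 5, as $n=2^kt_0\to\infty$,
$$h_{t,i}/h_{n,i}-(t/n)^{-\alpha\mu_i}\to0\quad\text{uniformly for bounded }t/n\ge1.\tag{16}$$

**Step 2: the present state must match the future noise.** Define
$$\psi_t=(1-\gamma)H_{t-1}^{-1}x_t-\gamma w_{t-1},\qquad\Psi_t=\pi(\psi_t),\qquad M_t=q_tH_{t-1}H_t^{-1}.$$
On $\mathcal E$, $M_t$ differs from the identity by $O(E_{t-1}+E_t)$. From (3),
$$\psi_{t+1}=M_t\psi_t-z_t+O\big((E_{t-1}+E_t)t^{-\rho/2}\big).$$
Because $\psi_{t,J}=O(t^{-\rho/2})$, applying $\pi$ gives
$$\Psi_{t+1}=(M_t)_{II}\Psi_t-\pi(\nu_t)-Sx_{t,I}+O\big((E_{t-1}+E_t)t^{-\rho/2}\big).$$
Let
$$\Pi_{n,t}=\big((M_n\cdots M_t)^{-1}\big)_{II}=\frac{m_n}{m_{t+1}}(H_tH_{n-1}^{-1})_{II}.$$
On $[2^jn,2^{j+1}n]$, its size and its total variation in $t$ are $O(2^{-j})$. Also $\Pi_{n,t}\Psi_{t+1}\to0$ as $t\to\infty$, because $\theta_t\to0$. Solving backward,
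$$\Psi_n=\sum_{t\ge n}\Pi_{n,t}\pi(\nu_t)+O(n\bar x_n+n^{-\rho/2}),\qquad\bar x_n=\sup_{t\ge n}\|x_{t,I}\|.\tag{17}$$

The series $\sum t^{\beta-1/2-\delta/2}\nu_t$ converges almost surely. Summation by parts therefore bounds the sum in (17) by $O(n^{1/2-\beta+\delta/2})$. The condition $\beta<8/15$ says exactly that $n^{-\rho/2}=o(n^{1/2-\beta})$. Since $x_{n,I}=O\big(n^{-1-\delta}(\|\Psi_n\|+n^{-\rho/2})\big)$, we obtain
$$\bar x_n=O(n^{-1/2-\beta-\delta/2})+O(n^{-\delta})\bar x_n.$$
Hence the error term in (17) is $o(n^{1/2-\beta})$.

**Step 3: such a match has probability zero.** Put
$$\bar\Pi_{n,t}=\operatorname{diag}\big((t/n)^{-a/2-b-\alpha\mu_i}\big)_{i\in I},\qquad\Xi_n=\sum_{t\ge n}\bar\Pi_{n,t}\pi(\nu_t).$$
We claim that $n^{\beta-1/2}(\Psi_n-\Xi_n)\to0$ in probability on $\mathcal E$, along $n=2^kt_0$.

On $[n,2^jn]$ with $j$ fixed, $\Pi-\bar\Pi$ has bounded variation and tends uniformly to zero by (16). By the functional central limit theorem, the partial sums of $n^{\beta-1/2}\nu_t$ on this interval are tight with continuous limits. With probability near one they are thus bounded and uniformly close to step functions with a fixed number of steps. Summation by parts shows that this interval contributes $o(1)$ in probability. Beyond $2^jn$, the rescaled contribution is at most a run-dependent constant times $\sum_{l\ge j}2^{-l}W_l$, where $W_l$ is the largest norm of a rescaled partial sum on $[2^ln,2^{l+1}n]$. Doob's inequality gives $\mathbb EW_l\le C$. Letting $j\to\infty$ proves the claim.

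The variable $\Psi_n$ depends only on the noise before time $n$, so it is independent of $\Xi_n$. Each coordinate of $n^{\beta-1/2}\Xi_n$ converges in law to a nondegenerate Gaussian. Therefore, for every $\sigma>0$,
$$\Pr(\mathcal E)\le\limsup_n\Pr\big(\|\Psi_n-\Xi_n\|\le\sigma n^{1/2-\beta}\big)\le C\sigma.$$
Hence $\Pr(\mathcal E)=0$. ∎

### A.7 Almost every Hessian is regular

For a fixed set $J$, let $\Phi_J(\Sigma)$ be the value of (1) with $D$ supported on $J$. This function is concave, so it is differentiable almost everywhere. If $J$ is the support of $D^*$, every $X\succeq0$ satisfying (2) obeys $\operatorname{tr}(X\Sigma')\ge\Phi_J(\Sigma')$ for all $\Sigma'\succ0$, with equality at $\Sigma$. Thus $X$ is a supergradient of $\Phi_J$. There are finitely many sets $J$, so $X$ is unique for almost every $\Sigma$.

Next suppose that $D^*_{ii}=0$ and a dual optimum has $X_{ii}=1$. Increase $\Sigma_{ii}$ and $D^*_{ii}$ by the same positive amount. The same $X$ certifies that the new $D^*$ is optimal, and its $i$-th entry is now positive. So each line in the direction of $\Sigma_{ii}$ contains at most one such $\Sigma$, and these matrices form a null set by Fubini's theorem. Matrix inversion preserves null sets, which completes the proof. ∎
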